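\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,a4,natbib}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Em}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\I}{\,\mathbb I}
\newcommand{\Nor}{{\sf N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\di}{\,\mathrm d}
\newcommand{\cI}{\mathcal I}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bl}{\mathbf l}
\newcommand{\bq}{\mathbf q}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bmu}{\boldsymbol\mu}
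\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bbeta}{\boldsymbol\beta}

\title{Variable Ordering for Minimax Tilting:\\ Acceptance Rates That Hold for Every Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax tilting simulates exactly from a truncated multivariate normal law. Its acceptance probability depends on the order of the variables, which is chosen by a heuristic. We ask how small the acceptance probability can be when the order is chosen well. In dimension $d$, the worst case over all covariance matrices and all rectangles lies between $(2e)^{-d/2}$ and $e^{-\lfloor d/2\rfloor}$. If the covariance is a diagonal matrix plus a matrix of rank $r$, the worst case is $(r/d)^{r/2}$, up to the $r$-th power of a factor logarithmic in $d/r$. Orders that achieve these lower bounds are obtained from one concave maximization and a deterministic rounding. The customary heuristic has no such guarantee, even for $d=3$. As an application, a probit posterior with $d$ observations and $r$ coefficients can be sampled exactly with $O(d^{r/2})$ expected proposals, uniformly over the data and the normal prior.
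\end{abstract}

\section{Introduction}
Since Fubini, analysts have been free to evaluate a multiple integral in any order they like. Those who compute such integrals have had to be more careful, and for normal probabilities the search for a good order goes back at least to \citet{schervish}.

This article studies that choice for the density
\begin{equation}\label{target}
f(\by)=\frac1\ell\,\phi(\by;\mathbf 0,\Sigma)\I\{\bl\le\by\le\bu\},\qquad
\ell=\Pm(\bl\le\bY\le\bu),\qquad \bY\sim\Nor(\mathbf 0,\Sigma).
\end{equation}
Here $\Sigma$ is a positive definite $d\times d$ matrix, and each interval $\cI_k=[l_k,u_k]$ has positive length and at least one finite endpoint.

The minimax tilting method of \citet{botev}, which builds on \citet{genz}, estimates $\ell$ and simulates exactly from $f$. It is used, for instance, in Bayesian probit regression \citep{durante} and for censored Gaussian processes \citep{caokatz}. The method visits the variables one at a time, and begins by permuting them with a greedy heuristic \citep{gibson,genzbretz}. The benefit of this step is well documented by experiment \citep{ridgway,caogenton,caokatz}, but we know of no guarantee for it or for any other ordering rule.

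The available theory is of two kinds. \citet{botev} proves bounded or vanishing relative error when $\Sigma$ is fixed and the region recedes along a ray. These results are asymptotic and are not uniform in $\Sigma$. \citet{chopin} obtains acceptance bounds that are uniform in the correlation, but for a different sampler and for $d=2$. His extension to higher dimensions, with acceptance probability at least $2^{1-d}$, covers only certain configurations.

We therefore ask: \emph{does every problem \eqref{target} have an order in which minimax tilting works, however ill-conditioned $\Sigma$ is and wherever the rectangle lies? If so, what acceptance rate can be guaranteed?}

Our first goal is to show that the answer is yes. A computable order always gives acceptance probability at least $(2e)^{-d/2}$, and no rule can guarantee more than $e^{-\lfloor d/2\rfloor}$. In contrast, under the greedy heuristic the acceptance probability can be arbitrarily small, and the relative error arbitrarily large, in three dimensions.

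Our second goal is to show that the exponential decay is governed by the number of common factors in $\Sigma$, and not by the number of constraints. With $r$ factors, a computable order gives acceptance probability at least $(cr/d)^{r/2}$ for an absolute constant $c>0$. The exponent $r/2$ cannot be improved. These statements concern minimax tilting itself, not the complexity of \eqref{target}: Markov chain methods give approximate answers in polynomial time \citep{cousins}.

The idea is to locate a central point of the rectangle by maximizing a determinantal lower bound on $\ell$. The determinant is a sum over subsets of the constraints. The optimality condition at the central point turns each term of this sum into an upper bound on the minimax envelope, valid when that subset is placed first. It then remains to find a good term.

Several ingredients are borrowed. The central point is a Gaussian version of the volumetric centre of \citet{vaidya}. The lower bound uses the comparison argument of \citet{kanter} and \citet{vaaler}, and is similar in spirit to the determinantal volume estimate of \citet{barvinok}. The rounding is a derandomization of the type used by \citet{deshpande} and \citet{nikolov}, and the sharp exponent relies on a sparsification theorem of \citet{lau}. Selecting a few constraints by sparsification or by a large determinant is also familiar from quantitative Helly theorems \citep{naszodi,brazitikos,friedland,beyond}.

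\section{Background on Minimax Tilting}\label{sec:background}
Throughout, $Z,Z_1,Z_2,\ldots$ are independent standard normal variables with pdf $\phi$ and cdf $\Phi$, and $Q(a)=\Pm(|Z|\le a)$.

Fix an order $\bpi$ and relabel the variables accordingly. Let $\Sigma=LL^\top$ be the Cholesky factorization, and put $D_k=L_{kk}$, $D=\diag(D_1,\ldots,D_d)$ and $m_k(\bx)=\sum_{j<k}L_{kj}x_j$. The proposal $\Pm_{\bmu}$ draws $X_1,\ldots,X_d$ in turn, with $X_k\sim\Nor(\mu_k,1)$ conditioned on $m_k(\bX)+D_kX_k\in\cI_k$. Its support is $\mathscr C=\{\bx:\bl\le L\bx\le\bu\}$. On $\mathscr C$, the log-ratio of the standard normal density to the proposal density is
\[
\psi(\bx;\bmu)=-\bx^\top\bmu+\tfrac12\|\bmu\|^2+\sum_k\ln\Pm\big(m_k(\bx)+D_k(Z+\mu_k)\in\cI_k\big).
\]
Thus $\hat\ell=\exp\psi(\bX;\bmu)$ is unbiased for $\ell$. \citet{botev} uses the tilt $\bmu^*$ that attains
\[
U(\bpi)=\inf_{\bmu}\sup_{\bx\in\mathscr C}\exp\psi(\bx;\bmu).
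\]
Accepting $L\bX$ with probability $\hat\ell/U(\bpi)$ gives an exact draw from $f$. The overall acceptance probability is $p(\bpi)=\ell/U(\bpi)$. Since $0\le\hat\ell\le U(\bpi)$, it also controls the estimator:
\begin{equation}\label{relvar}
\Var_{\bmu^*}(\hat\ell)/\ell^2\le 1/p(\bpi)-1.
\end{equation}

\subsection{Variable Reordering}
The heuristic of \citet{gibson} and \citet{genzbretz} builds $\bpi$ greedily. When all constraints are one-sided, it starts with the variable whose constraint has the smallest marginal probability. We need nothing else about it.

\subsection{Factor Representations}
For $1\le r\le d$, we say that $\Sigma$ has \emph{$r$ factors} if
\begin{equation}\label{factor}
\Sigma=\diag(\delta_1^2,\ldots,\delta_d^2)+BB^\top,\qquad B\in\mathbb R^{d\times r},\quad\delta_k\ge0.
\end{equation}
Equivalently, $Y_k=\bb_k^\top\bW+\delta_kZ_k$, where $\bb_k^\top$ is the $k$-th row of $B$ and $\bW\sim\Nor(\mathbf 0,I_r)$ is independent of the $Z_k$. Every $\Sigma$ has a \emph{trivial representation}, with $r=d$ and all $\delta_k=0$. Our question is to determine
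\[
p^*(d,r)=\inf_{\Sigma,\bl,\bu}\ \max_{\bpi}\ p(\bpi),
\]
where $\Sigma$ ranges over the positive definite matrices with $r$ factors. The unrestricted case is $p^*(d,d)$.

\section{Volumetric Ordering}
Fix a representation \eqref{factor}. Let
\[
g_k(t)=\Pm(t+\delta_kZ\in\cI_k),\qquad s_k(t)=\max\{0,\min(t-l_k,\,u_k-t)\},
\]
so that $\ell=\Em\prod_kg_k(\bb_k^\top\bW)$ and $s_k$ is the slack of the $k$-th constraint. Define the \emph{width}
\[
w_k(t)=\begin{cases}\sqrt{2/\pi}\;s_k(t),&\delta_k=0,\\[2pt]
\frac14\sqrt{s_k(t)^2+3\delta_k^2},&\delta_k>0.\end{cases}
\]
On the open convex set $\mathscr D=\{\bz\in\mathbb R^r: w_k(\bb_k^\top\bz)>0\text{ for all }k\}$, put
\[
H(\bz)=I_r+\sum_k\frac{\bb_k\bb_k^\top}{w_k(\bb_k^\top\bz)^2},\qquad
J(\bz)=-\frac{\|\bz\|^2}2+\sum_k\ln g_k(\bb_k^\top\bz)-\frac12\ln\det H(\bz).
\]
All proofs are in the appendix.

\begin{lemma}[Volumetric Centre]\label{centre}
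The function $J$ is strictly concave and has a unique maximizer $\bz^*\in\mathscr D$. Moreover, $\ell\ge\exp J(\bz)$ for every $\bz\in\mathscr D$.
\end{lemma}

From now on $t_k=\bb_k^\top\bz^*$, and $w_k$ and $H$ without arguments denote $w_k(t_k)$ and $H(\bz^*)$. Put
\[
\bv_k=H^{-1/2}\bb_k/w_k,\qquad K_{jk}=\bv_j^\top\bv_k,\qquad\sigma_k=K_{kk}.
\]
Since $H^{-1}+\sum_k\bv_k\bv_k^\top=I_r$, we have $0\le\sigma_k<1$ and $\sum_k\sigma_k<r$.

For $S\subseteq\{1,\ldots,d\}$, let $B_S$ consist of the rows of $B$ indexed by $S$, and define
\[
\nu(S)=\frac{\det(B_SB_S^\top)}{\det H\;\prod_{k\in S}w_k^2},
\]
where empty determinants equal one. By the Cauchy--Binet formula, $\nu$ is a probability distribution, supported on sets of size at most $r$. It is the \emph{determinantal law with kernel $K$}: a set drawn from $\nu$ contains $T$ with probability $\det K_{TT}$ \citep[Section 2.2]{kulesza}. In particular, it contains $k$ with probability $\sigma_k$. The next lemma, which is the main step, connects $\nu$ to minimax tilting.

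\begin{lemma}[Acceptance Certificate]\label{certificate}
There are numbers $\eta_k$, each lying between the one-sided derivatives of $\ln w_k(\cdot)$ at $t_k$, such that
\begin{equation}\label{stationary}
\bz^*=\sum_k\big[(\ln g_k)'(t_k)+\sigma_k\eta_k\big]\bb_k.
\end{equation}
Let $\kappa=1/2$ if all $\delta_k$ vanish, and $\kappa=8$ otherwise. Suppose that $\lambda_1,\ldots,\lambda_d\in[0,3/2]$ satisfy
\begin{equation}\label{balance}
\sum_k(\lambda_k-\sigma_k)\eta_k\bb_k=\mathbf 0.
\end{equation}
Then, for every set $S$ and every order $\bpi$ that lists the elements of $S$ first,
\begin{equation}\label{cert}
p(\bpi)\ \ge\ \frac{\exp J(\bz^*)}{U(\bpi)}\ \ge\ \exp\Big(-\sum_{k=1}^d\lambda_k\Big)\,\sqrt{\nu(S)}\;\prod_{k\in S}\frac{\lambda_k}{\kappa}.
\end{equation}
\end{lemma}
The choice $\lambda_k=\sigma_k$ is always allowed. The order within $S$ and within its complement is arbitrary, so any heuristic may still be applied inside the two groups.

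\paragraph{Practical Implementation.}
We need a set $S$ that makes the right side of \eqref{cert} large. Let $\ent(x)=-x\ln x-(1-x)\ln(1-x)$. Given real costs $\xi_k$ and a kernel $M$, write
\[
\Xi(M)=\sum_k\big[\tfrac12\ent(M_{kk})+\xi_kM_{kk}\big],
\]
where the sum runs over the indices of $M$.

\begin{alg}[Determinantal Rounding]\label{round}\rm
The input is a kernel $M$ on $\{1,\ldots,d\}$ and costs $\xi_k$. Start with $S=\emptyset$. For $j=1,\ldots,d$:
\begin{enumerate}
\item Put $\alpha_1=M_{jj}$, $\alpha_0=1-M_{jj}$, $\bq=(M_{kj})_{k>j}$ and $M'=(M_{ik})_{i,k>j}$.
\item Put $M^{(1)}=M'-\bq\bq^\top/\alpha_1$ if $\alpha_1>0$, and $M^{(0)}=M'+\bq\bq^\top/\alpha_0$ if $\alpha_0>0$.
\item Among the $a\in\{0,1\}$ with $\alpha_a>0$, choose one minimizing $-\frac12\ln\alpha_a+a\xi_j+\Xi(M^{(a)})$.
\item Add $j$ to $S$ if $a=1$, and set $M\leftarrow M^{(a)}$.
\end{enumerate}
\end{alg}

\begin{lemma}[Rounding]\label{rounding}
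If the input $M$ is the symmetric kernel of a determinantal law $\nu_M$, then Algorithm~\ref{round} takes $O(d^3)$ operations, and its output satisfies
\[
-\tfrac12\ln\nu_M(S)+\sum_{k\in S}\xi_k\le\Xi(M).
\]
\end{lemma}

\begin{alg}[Volumetric Ordering]\label{order}\rm
Maximize $J$ and form $K$. Run Algorithm~\ref{round} on $K$ with $\xi_k=\ln(\kappa/\sigma_k)$, taking $\xi_k=0$ if $\sigma_k=0$. Return any order that lists $S$ first.
\end{alg}

When $d$ is much larger than $r$, all the $\sigma_k$ may be small, and $\lambda_k=\sigma_k$ is then a wasteful choice in \eqref{cert}. We use the freedom in \eqref{balance} to concentrate $\lambda$ on few constraints. The tool is the following special case of Theorem~1.2 of \citet{lau}, which builds on \citet{reis}.

\begin{proposition}[\citealp{lau}]\label{sparse}
There is an absolute constant $C_0$ with the following property. Let $A_1,\ldots,A_d$ be positive semidefinite $r\times r$ matrices with $\sum_kA_k\preceq I_r$, and let $\mathscr H\subseteq\mathbb R^d$ be a linear subspace of codimension at most $2r$. Then a deterministic polynomial-time algorithm finds $\boldsymbol\omega\in[0,\infty)^d$, with at most $C_0r$ nonzero entries, such that $\boldsymbol\omega-\mathbf 1\in\mathscr H$ and $\|\sum_k(\omega_k-1)A_k\|_{\rm op}\le1/2$.
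\end{proposition}

\begin{alg}[Sparse Volumetric Ordering]\label{sparseorder}\rm
Maximize $J$, obtaining $\bz^*$ and the $\eta_k$ in \eqref{stationary}. Apply Proposition~\ref{sparse} with $A_k=\bv_k\bv_k^\top$ and
\[
\textstyle\mathscr H=\big\{\mathbf a\in\mathbb R^d:\ \sum_ka_k\sigma_k\eta_k\bb_k=\mathbf 0,\ \ \sum_ka_k=0\big\}.
\]
Put $\tilde H=H^{-1}+\sum_k\omega_k\bv_k\bv_k^\top$ and $\tilde K_{jk}=\sqrt{\omega_j\omega_k}\,\bv_j^\top\tilde H^{-1}\bv_k$. Run Algorithm~\ref{round} on $\tilde K$ with zero costs. Return any order that lists $S$ first.
\end{alg}

After either algorithm, minimax tilting is run without modification. As is usual for the saddle point $\bmu^*$, our statements refer to the exact optimizer $\bz^*$.

\section{Theoretical Properties of Volumetric Ordering}
The first result makes no assumption on the problem.

\begin{theorem}[Arbitrary Covariance]\label{general}
For every $\Sigma,\bl,\bu$, Algorithm~\ref{order} with a trivial representation returns an order with $p(\bpi)\ge(2e)^{-d/2}$. Moreover,
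\[
(2e)^{-d/2}\ \le\ p^*(d,d)\ \le\ e^{-\lfloor d/2\rfloor}.
\]
\end{theorem}
Thus the worst-case number of proposals grows by a factor between $\sqrt e\approx1.65$ and $\sqrt{2e}\approx2.33$ per dimension. By \eqref{relvar}, the relative variance is below $(2e)^{d/2}$, even along sequences in which $\Sigma$ becomes singular while the rectangle shrinks or recedes.

With a fixed number of factors the growth is polynomial, and we can identify its degree.

\begin{theorem}[Factor Covariance]\label{factors}
There are absolute constants $c,C>0$ such that the following holds for all $1\le r\le d$. For every $\Sigma$ of the form \eqref{factor} and every $\bl,\bu$, Algorithm~\ref{order} gives $p(\bpi)\ge(r/(11d))^{3r/2}$, and Algorithm~\ref{sparseorder} gives $p(\bpi)\ge(cr/d)^{r/2}$. Moreover,
\[
\Big(\frac{cr}{d}\Big)^{r/2}\ \le\ p^*(d,r)\ \le\ \Big(\frac{Cr}{d}\ln\frac{ed}{r}\Big)^{r/2}.
\]
In particular, $-\ln p^*(d,r)=(\frac12+o(1))\,r\ln(d/r)$ whenever $d/r\to\infty$.
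\end{theorem}

A rule designed for the worst case might be expected to give up the vanishing relative error of minimax tilting in the tails. It does not. The tail theorem of \citet{botev} is stated for orders that list the active constraints of a quadratic program first, and volumetric ordering finds such an order by itself.

\begin{proposition}[Tail Behaviour]\label{tail}
Fix $\Sigma$ and $\bl^0>\mathbf 0$, and let $\bl=\gamma\bl^0$ and $\bu=\boldsymbol\infty$. Let $\by^0$ minimize $\by^\top\Sigma^{-1}\by$ subject to $\by\ge\bl^0$, and put $\mathscr A=\{k:y_k^0=l_k^0\}$. Assume that $(\Sigma^{-1}\by^0)_k>0$ for all $k\in\mathscr A$. Then, for all large $\gamma$, Algorithm~\ref{order} with a trivial representation selects $S=\mathscr A$. Consequently $\Var_{\bmu^*}(\hat\ell)/\ell^2\to0$ as $\gamma\uparrow\infty$.
\end{proposition}

\section{Examples and Applications}\label{sec:examples}
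The examples below are analytical. Their stated properties are proved in Appendix~\ref{app:examples}.

\subsection{Problems That Are Hard in Every Order}
Two one-factor problems are responsible for the upper bounds on $p^*$.

\paragraph{Example I.}
Let $Y_1=W+\delta Z_1$ and $Y_2=-W+\delta Z_2$, with $\cI_1=\cI_2=[-\varepsilon,\infty)$. The two constraints enclose a thin slab. The first variable is then nearly uniform under $f$, but its proposal is nearly exponential. We have
\[
\limsup_{\varepsilon\downarrow0}\ \limsup_{\delta\downarrow0}\ \max_{\bpi}p(\bpi)\le1/e.
\]

\paragraph{Example II.}
Let $n\ge2$, $\Sigma=I_n+b^2\mathbf 1\mathbf 1^\top$ and $\cI_k=[-a,a]$, where $a\ge1$ solves $a\phi(a)=1/(8\ln n)$. The common factor is pinned down by many weak constraints together, and by none of them alone. We have
\[
\limsup_{b\uparrow\infty}\ \max_{\bpi}p(\bpi)\le40\sqrt{(\ln n)/n}.
\]

\subsection{Failure of Simpler Rules}
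\paragraph{Example III.}
For $\gamma\ge6$, let
\[
Y_1=Z_1,\quad Y_2=Z_2,\quad Y_3=Z_1+Z_2+Z_3/\gamma,\qquad\bl=\gamma\,(1,1,\tfrac32)^\top,\quad\bu=\boldsymbol\infty.
\]
The third constraint has the smallest marginal probability, so the greedy heuristic starts with it. Yet it is almost implied by the other two. For every order that starts with $Y_3$, and for every tilt $\bmu$,
\[
p(\bpi)\le48/\gamma,\qquad\Em_{\bmu}\hat\ell^2/\ell^2\ge\gamma/96.
\]
In the order $(1,2,3)$, on the other hand, $p(\bpi)\ge\Phi(\gamma^2/2)\to1$.

\paragraph{Example IV.}
A rule that looks only at $\Sigma$, such as Cholesky pivoting, fails for $d=2$. Take unit variances and correlation $1-\varepsilon^2$. Restrict the variable that the rule places first to $[-1,1]$, and the other to $[-\varepsilon,\varepsilon]$. Then $p(\bpi)=O(\varepsilon)$.

\subsection{Cost of Exact Probit Sampling}
Consider probit regression with $d$ observations, $r\le d$ coefficients and prior $\bbeta\sim\Nor(\bbeta_0,\Omega)$. Let $\tilde X$ be the design matrix with the rows of the zero responses negated. Following \citet{albert}, put $\bY=\tilde X(\bbeta-\bbeta_0)+\bZ$. The posterior is the law of $\bbeta$ given $\bY\ge-\tilde X\bbeta_0$. Since $\bbeta$ given $\bY$ is normal, it suffices to simulate from \eqref{target} with
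\[
\Sigma=I_d+\tilde X\Omega\tilde X^\top.
\]
This matrix has $r$ factors. By Theorem~\ref{factors}, after Algorithm~\ref{sparseorder} an exact posterior draw needs on average at most $(d/(cr))^{r/2}$ proposals.

The bound holds for every design, response vector and normal prior. It is unaffected by collinearity, by complete separation, and by a very diffuse prior. For fixed $r$, therefore, the loss of efficiency with the sample size is only polynomial. Particular data sets can be far easier than the worst case: \citet{botev} reports $217$ proposals per draw for $d=601$ and $r=7$.

\section*{Concluding Remarks}
In a suitable order, minimax tilting has an acceptance guarantee that depends only on the dimension and the number of factors. No ordering rule can remove the exponential dependence on $d$ in general, or improve the exponent $r/2$ for factor models.

Two gaps remain: the base of the exponential in Theorem~\ref{general}, and the logarithmic factor in Theorem~\ref{factors}. We have not optimized the constants in the factor case, and we have not compared the new orders with the greedy heuristic numerically on typical problems.

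\appendix
\section{Appendix}
\subsection{One-Dimensional Estimates}
In this subsection we drop the index $k$. We use the theorem of \citet{prekopa} that marginals of log-concave functions are log-concave.

\begin{lemma}\label{oned}
Let $t$ satisfy $w(t)>0$.
\begin{enumerate}
\item[(a)] The functions $g$ and $gw$ are log-concave.
\item[(b)] There is an even log-concave function $\chi$ with $\chi(0)=1$ and $\chi(h)\le\sqrt{g(t+h)g(t-h)}/g(t)$ such that
\[
\int F(h)\chi(h)\di h\ge\int F(h)\,e^{-h^2/(2w(t)^2)}\di h
\]
for every even $F\ge0$ that is nonincreasing on $[0,\infty)$.
\item[(c)] Let $\eta$ lie between the one-sided derivatives of $\ln w$ at $t$. For $\lambda\in[0,3/2]$, put $\theta=(\ln g)'(t)+\lambda\eta$ and $G(h)=e^{-\theta h}g(t+h)/g(t)$. Then
\[
\sup_hG(h)\le e^\lambda,\qquad\lambda\int G(h)\di h\le\sqrt{2\pi}\,\kappa\,w(t)\,e^\lambda,
\]
with $\kappa=1/2$ if $\delta=0$ and $\kappa=8$ if $\delta>0$.
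\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For the integral inequality in (b), put $\Delta(h)=\chi(h)-e^{-h^2/(2w(t)^2)}$. It suffices that $\Delta\ge0$ on some interval $[-h_0,h_0]$, that $\Delta\le0$ outside it, and that $\int\Delta\ge0$. Indeed, these give $\int F\Delta\ge F(h_0)\int\Delta\ge0$.

For (c), we may assume by reflection that $t-l\le u-t$ and $\eta\ge0$. Write $s=s(t)$.

\paragraph{Case $\delta=0$.}
Here $g$ is the indicator of $\cI$ and the slack is concave on $\cI$, which gives (a). For (b), take $\chi(h)=\I\{|h|\le s\}$, whose integral is $2s=\sqrt{2\pi}\,w(t)$.

For (c), we have $0\le\eta\le1/s$, and $G(h)=e^{-\lambda\eta h}\I\{t+h\in\cI\}$ vanishes for $h<-s$. Hence $G\le e^\lambda$. If $t$ is not the midpoint of $\cI$, then $\eta=1/s$ and $\lambda\int G\le se^\lambda$. At the midpoint,
\[
\lambda\int G=\lambda\int_{-s}^s\cosh(\lambda\eta h)\di h\le2s\sinh\lambda\le se^\lambda.
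\]
Finally, $s=\sqrt{2\pi}\,w(t)/2$.

\paragraph{Case $\delta>0$.}
By scaling, take $\delta=1$. Put $V=-\ln g$ and $\rho(x)=\sqrt{s(x)^2+3}=4w(x)$. Differentiation gives $V''(x)=1-\Var(Z\mid x+Z\in\cI)$.

The variance of a truncated normal increases with the truncation interval. To see this, let $T$ have the truncated density $q$ on $[\alpha,\beta]$. Then
\[
\partial\Var(T)/\partial\beta=q(\beta)\big[(\beta-\Em T)^2-\Var(T)\big].
\]
This is nonnegative, because a nonnegative variable with a log-concave density, here $\beta-T$, has coefficient of variation at most one \citep{barlow}. The lower endpoint is symmetric, and infinite endpoints follow by taking limits.

We use this monotonicity twice. First, if $s=s(x)>0$, then $\cI-x\supseteq[-s,s]$, so $V''(x)\le2s\phi(s)/Q(s)$. Since $Q(s)\ge2\phi(s)(s+s^3/3)$, and since $V''\le1$ everywhere,
\begin{equation}\label{curvup}
0\le V''(x)\le3/\rho(x)^2\qquad\text{for all }x.
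\end{equation}
Second, if $x\le l+a$, then $\cI-x\subseteq[-a,\infty)$, so
\begin{equation}\label{curvlow}
V''(x)\ge\zeta(a):=\frac{\phi(a)}{\Phi(a)}\Big(a+\frac{\phi(a)}{\Phi(a)}\Big).
\end{equation}
The same holds if $x\ge u-a$. We note that $\zeta(0)=2/\pi$, $\zeta(1)>1/3$ and $\zeta(\sqrt3)>1/8$.

(a) The function $\ln\rho$ is continuously differentiable, except for a concave kink at the midpoint of $\cI$. It is constant outside $\cI$. Inside $\cI$, away from the midpoint, its second derivative is $(3-s^2)/(3+s^2)^2$ with $s=s(x)$. This is at most $1/3$ for $s\le1$, at most $1/8$ for $1\le s\le\sqrt3$, and negative for larger $s$. By \eqref{curvlow} it never exceeds $V''$, so $\ln\rho-V$ is concave.

(b) Write $\rho=\rho(t)$. The function $\rho(\cdot)$ is $1$-Lipschitz, so \eqref{curvup} gives $V''\le12/\rho^2$ on $[t-\rho/2,t+\rho/2]$. We may therefore take $\chi(h)=e^{-6h^2/\rho^2}\I\{|h|\le\rho/2\}$. The comparison function is $e^{-8h^2/\rho^2}$, so $\Delta$ has the required signs. Also
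\[
\int\Delta=\sqrt{2\pi}\,\rho\,\big(Q(\sqrt3)/\sqrt{12}-1/4\big)>0,
\]
because $Q(\sqrt3)>0.9$.

(c) We have $0\le\eta\le s/\rho^2\le1/\rho$ and
\[
G(h)=e^{-\lambda\eta h-R(h)},\qquad R(h)=V(t+h)-V(t)-V'(t)h\ge0.
\]
Thus $G\le1$ for $h\ge0$, and $G\le e^{\lambda}$ for $-s\le h\le0$. For $h=-s-a$ with $a\ge0$, we have $R(h)\ge a^2/\pi$, because $t-s\le l$ and $V''\ge2/\pi$ on $(-\infty,l]$. Hence
\[
\ln G(h)\le\lambda\eta s+\frac{\pi\lambda^2\eta^2}4-\frac{(a-\pi\lambda\eta/2)^2}{\pi},
\qquad
\lambda\eta s+\frac{\pi\lambda^2\eta^2}4\le\lambda\,\frac{s^2+\pi\lambda/4}{s^2+3}\le\lambda.
\]
This proves $\sup G\le e^\lambda$, and also $\int_{-\infty}^0G\le e^\lambda(s+\pi)\le2.1\,e^\lambda\rho$.

For the integral over $h\ge0$ there are three cases.
\begin{itemize}
\item If $t$ is the midpoint, then $R(s+a)\ge a^2/\pi$ for $a\ge0$, so $\int_0^\infty G\le s+\pi/2\le2\rho$.
\item If $t$ is not the midpoint and $s\ge1/2$, then $\eta=s/\rho^2$, so $\lambda\int_0^\infty G\le\rho^2/s\le\sqrt{13}\,\rho$.
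\item If $s<1/2$, then $V''\ge1/3$ on $[t,t+1/2]$. Hence $R(h)\ge(h-1/4)/6$ for $h\ge0$, so $\int_0^\infty G\le25/4\le4\rho$.
\end{itemize}
In every case $\lambda\int_0^\infty G\le4\max(1,\lambda)\rho$. Therefore, for $0\le\lambda\le3/2$,
\[
\lambda e^{-\lambda}\int G\le\big(2.1\lambda+4\max(1,\lambda)e^{-\lambda}\big)\rho\le5\rho=20\,w(t)\le8\sqrt{2\pi}\,w(t).\qquad\Box
\]

\subsection{Proof of Lemma~\ref{centre}}
Since $\Sigma$ is positive definite, the vectors $\bb_k$ with $\delta_k=0$ are linearly independent. Hence $\mathscr D\ne\emptyset$. By the Cauchy--Binet formula,
\[
-2J(\bz)=\|\bz\|^2+\ln\sum_S\det(B_SB_S^\top)\prod_{k\in S}(g_kw_k)(\bb_k^\top\bz)^{-2}\prod_{k\notin S}g_k(\bb_k^\top\bz)^{-2}.
\]
Each nonzero summand is log-convex by Lemma~\ref{oned}(a), and so is their sum. Thus $J$ is strictly concave. For every $k$,
\[
-2J(\bz)\ge\|\bz\|^2+\ln\big(1+\|\bb_k\|^2/w_k(\bb_k^\top\bz)^2\big).
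\]
So $J\to-\infty$ at infinity and at the boundary of $\mathscr D$, and a unique maximizer exists.

Now fix $\bz\in\mathscr D$, and let $\chi_k$ be given by Lemma~\ref{oned}(b) at the point $\bb_k^\top\bz$. We have
\[
\ell=\int\phi(\bz+\bh;\mathbf 0,I_r)\prod_kg_k(\bb_k^\top\bz+\bb_k^\top\bh)\di\bh.
\]
Average the integrand over $\pm\bh$ and bound the arithmetic mean below by the geometric mean. This gives
\[
\ell\ge e^{-\|\bz\|^2/2}\prod_kg_k(\bb_k^\top\bz)\times\Em\prod_k\chi_k(\bb_k^\top\bW).
\]
For any $k$ with $\bb_k\ne\mathbf 0$, the expectation equals $\int F\chi_k$, where $F$ is a one-dimensional marginal of an even log-concave function. Then $F$ is even and nonincreasing on $[0,\infty)$. By Lemma~\ref{oned}(b), replacing $\chi_k$ by its Gaussian comparison function does not increase the expectation. The new factor is again even and log-concave, so we may replace the factors one after another. The final expectation is $\det H(\bz)^{-1/2}$, and hence $\ell\ge\exp J(\bz)$. \hfill$\Box$

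\subsection{Proof of Lemma~\ref{certificate}}
Let $E_k$ be the closed interval between the one-sided derivatives of $\ln w_k(\cdot)$ at $t_k$. Any kink of $\ln w_k(\cdot)$ is concave, so its directional derivative along $h$ is $\min_{\eta_k\in E_k}\eta_kh$. The derivative of $-\frac12\ln\det H$ with respect to $\ln w_k$ is $\sigma_k$. The directional derivative of $J$ at $\bz^*$ along $\bh$ is therefore
\[
\min_{\eta_1\in E_1,\ldots,\eta_d\in E_d}\ \bh^\top\Big(-\bz^*+\sum_k\big[(\ln g_k)'(t_k)+\sigma_k\eta_k\big]\bb_k\Big).
\]
This is nonpositive for every $\bh$. The vectors in the large parentheses form a compact convex set, which must then contain the origin by separation. This proves \eqref{stationary}.

The first inequality in \eqref{cert} follows from Lemma~\ref{centre}. For the second, we may assume that $\nu(S)>0$ and that $\lambda_k>0$ for $k\in S$. Label the variables in the order $\bpi$. Then
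\[
D_k^2=\Var(Y_k\mid Y_1,\ldots,Y_{k-1})=\delta_k^2+\tau_k^2,\qquad\tau_k^2:=\Var(\bb_k^\top\bW\mid Y_1,\ldots,Y_{k-1}).
\]
Conditioning on all of $\bb_j^\top\bW$ and $Z_j$, $j<k$, can only reduce the last variance. Thus $\tau_k$ is at least the distance from $\bb_k$ to the span of $\bb_1,\ldots,\bb_{k-1}$. Since $S$ comes first,
\begin{equation}\label{pivots}
\prod_{k\in S}\tau_k^2\ge\det(B_SB_S^\top)>0.
\end{equation}

Put $\theta_k=(\ln g_k)'(t_k)+\lambda_k\eta_k$. By \eqref{stationary} and \eqref{balance}, $B^\top\bth=\bz^*$, and hence $\sum_k\theta_kt_k=\|\bz^*\|^2$. We bound $U(\bpi)$ using the particular tilt
\[
\bmu=(L^\top-D)\bth,
\]
which has the same form as the asymptotic tilts in \citet{botev}. Fix any $\bx$ and put $a_k=m_k(\bx)+D_k\mu_k$. Since $\bx^\top\bmu=\sum_k\theta_km_k(\bx)$ and $\bmu+D\bth=L^\top\bth$,
\begin{align*}
-\bx^\top\bmu+\tfrac12\|\bmu\|^2&=-\sum_k\theta_ka_k+\tfrac12\bth^\top\Sigma\bth-\tfrac12\|D\bth\|^2\\
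&=\tfrac12\|\bz^*\|^2-\sum_k\big(\theta_ka_k+\tfrac12\tau_k^2\theta_k^2\big).
\end{align*}
The $k$-th probability in $\psi$ is $\Pm(a_k+D_kZ\in\cI_k)=\Em\,g_k(a_k+\tau_kZ)$. Let $G_k$ be as in Lemma~\ref{oned}(c). A shift of the normal mean gives
\[
e^{-\theta_ka_k-\tau_k^2\theta_k^2/2}\,\Em\,g_k(a_k+\tau_kZ)=e^{-\theta_kt_k}g_k(t_k)\,\Em\,G_k(a_k'+\tau_kZ),
\]
where $a_k'=a_k-t_k+\tau_k^2\theta_k$. Multiplying over $k$, we obtain
\[
\exp\psi(\bx;\bmu)=e^{J(\bz^*)}\sqrt{\det H}\;\prod_k\Em\,G_k(a_k'+\tau_kZ).
\]
For $k\notin S$, the expectation is at most $\sup G_k\le e^{\lambda_k}$. For $k\in S$, it is at most
\[
\frac1{\sqrt{2\pi}\,\tau_k}\int G_k\le e^{\lambda_k}\frac{\kappa w_k}{\lambda_k\tau_k}.
\]
Neither bound depends on $\bx$. Using \eqref{pivots} and the definition of $\nu$, we conclude that
\[
U(\bpi)\le e^{J(\bz^*)}\exp\Big(\sum_k\lambda_k\Big)\,\nu(S)^{-1/2}\prod_{k\in S}\frac\kappa{\lambda_k}.\qquad\Box
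\]

\subsection{Proof of Lemma~\ref{rounding}}
Suppose a random set has kernel $M$ on $\{j,\ldots,d\}$, and let $T\subseteq\{j+1,\ldots,d\}$. By the Schur complement formula, the set contains $T$ and $j$ with probability $\alpha_1\det M^{(1)}_{TT}$. It contains $T$ but not $j$ with probability $\alpha_0\det M^{(0)}_{TT}$. So $M^{(a)}$ is the conditional kernel given the decision $a$, and the product of the chosen $\alpha_a$ over all steps is the probability of the output $S$ under the input law.

We have $\sum_{a:\alpha_a>0}\alpha_aM^{(a)}=M'$. (If some $\alpha_a$ vanishes, then $\bq=\mathbf 0$, because $0\preceq M\preceq I$.) By concavity of $\Xi$,
\[
\sum_{a:\alpha_a>0}\alpha_a\big[-\tfrac12\ln\alpha_a+a\xi_j+\Xi(M^{(a)})\big]\le\tfrac12\ent(M_{jj})+\xi_jM_{jj}+\Xi(M')=\Xi(M).
\]
The chosen bracket is therefore at most $\Xi(M)$. Summing over $j$ gives the inequality. Each step takes $O(d^2)$ operations. \hfill$\Box$

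\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}
We first bound the envelope from below. Take $\by$ in the rectangle, and put $\bx=L^{-1}\by$ and $\bmu=\bx+\boldsymbol\vartheta$ in $\psi$. Minimizing over $\boldsymbol\vartheta$ gives
\begin{equation}\label{Ulow}
U(\bpi)\ge e^{-\by^\top\Sigma^{-1}\by/2}\prod_k\inf_{\vartheta\in\mathbb R}\Em\big[e^{\vartheta Z}\I\{y_k+D_kZ\in\cI_k\}\big].
\end{equation}
The $k$-th factor is at least $Q(s_k(y_k)/D_k)$, as one sees by restricting $Z$ to a symmetric interval and using $\cosh\ge1$.

\paragraph{Example I.}
The two orders are equivalent. Take $\by=(t,-t)^\top$ with $0<t<\varepsilon$, so that $\by^\top\Sigma^{-1}\by=2t^2/(2+\delta^2)\le\varepsilon^2$. Put $\alpha=(\varepsilon+t)/D_1$, and let $E$ be a standard exponential variable. By a change of variable and Jensen's inequality, the expectation in the first factor of \eqref{Ulow} is
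\[
\int_{-\alpha}^\infty e^{\vartheta z}\phi(z)\di z=\Em\big[\alpha\,e^{E+\vartheta\alpha(E-1)}\phi(\alpha(E-1))\big]\ge e\,\alpha\,\phi(\alpha).
\]
As $\delta\downarrow0$, we have $D_1\to1$, $D_2\to0$ and $\ell\to Q(\varepsilon)\le2\varepsilon\phi(0)$. The lower bound $Q((\varepsilon-t)/D_2)$ on the second factor tends to one. Hence
\[
\limsup_{\delta\downarrow0}p(\bpi)\le\frac{2\varepsilon\,\phi(0)\,e^{\varepsilon^2/2}}{e\,(\varepsilon+t)\,\phi(\varepsilon+t)}.
\]
Let $t\uparrow\varepsilon$ and then $\varepsilon\downarrow0$.

\paragraph{Example II.}
All orders are equivalent. Put $\varepsilon=a\phi(a)=1/(8\ln n)$. A solution $a\ge1$ exists because $1/(8\ln2)<\phi(1)$. Every real $x$ satisfies $x\le l+a$ or $x\ge u-a$, so \eqref{curvlow} gives $V''\ge\varepsilon$ everywhere. Hence $g(x)\le Q(a)e^{-\varepsilon x^2/2}$, and
\[
\ell=\Em\,g(bW)^n\le\frac{Q(a)^n}{b\sqrt{n\varepsilon}}.
\]
We have $D_1^2=1+b^2$, and $D_k^2=1+(b^{-2}+k-1)^{-1}\le k/(k-1)$ for $k\ge2$. Put $a_k=a\sqrt{1-1/k}$. Then \eqref{Ulow} at $\by=\mathbf 0$ gives $U(\bpi)\ge Q(a/D_1)\prod_{k\ge2}Q(a_k)$.

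For $k\ge2$ we have $Q(a_k)\ge Q(1/\sqrt2)>1/2$ and $a-a_k\le a/k$. Therefore
\[
\ln\frac{Q(a)}{Q(a_k)}\le\frac{4a\phi(a_k)}k=\frac{4\varepsilon}k\,e^{a^2/(2k)}\le\frac{4\varepsilon}k\Big(1+\frac2k\,e^{a^2/4}\Big),
\]
where the last step uses convexity of the exponential. Since $\varepsilon e^{a^2/4}=ae^{-a^2/4}/\sqrt{2\pi}<0.343$ and $\sum_{k\ge2}k^{-2}<0.645$, the sum over $2\le k\le n$ is at most $4\varepsilon\ln n+1.8=2.3$. Finally, $bQ(a/D_1)\to a\sqrt{2/\pi}$ as $b\uparrow\infty$. Thus
\[
\limsup_{b\uparrow\infty}p(\bpi)\le e^{2.3}\sqrt{\frac{\pi}{2n\varepsilon}}\le40\sqrt{\frac{\ln n}n}.
\]

\paragraph{Example III.}
Since $\Var(Y_3)=2+\gamma^{-2}<9/4$, the third constraint has the smallest marginal probability. Given $Y_1,Y_2\ge\gamma$, it holds with probability at least $\Phi(\gamma^2/2)\ge1/2$. In the order $(1,2,3)$, the tilt $\bmu=\mathbf 0$ gives $U(\bpi)\le\Phi(-\gamma)^2$, and so $p(\bpi)\ge\Phi(\gamma^2/2)$.

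Next, $\Em[Z-\gamma\mid Z\ge\gamma]\le1/\gamma$. So the mean of $|Y_3-2\gamma|$ is at most $3/\gamma$ given $Y_1,Y_2\ge\gamma$, and at most $6/\gamma$ under $f$. By Markov's inequality, the event $\mathscr E=\{|Y_3-2\gamma|\le12/\gamma\}$ has probability at least $1/2$ under $f$. Equivalently, $\Em_{\bmu}[\hat\ell\I_{\mathscr E}]\ge\ell/2$.

If $Y_3$ comes first, its proposal is a normal law with variance at least $2$, truncated to $[3\gamma/2,\infty)$. This density is at most one on $[3\gamma/2+1,\infty)$. Indeed, either it is decreasing, or the truncation retains half of the mass and the density is at most $2/\sqrt{4\pi}$. For $\gamma\ge6$, it follows that $\Pm_{\bmu}(\mathscr E)\le24/\gamma$ for every $\bmu$. Hence $\ell/2\le24\,U(\bpi)/\gamma$, and by Cauchy--Schwarz $\ell^2/4\le24\,\Em_{\bmu}[\hat\ell^2]/\gamma$.

\paragraph{Example IV.}
Here $\ell\le Q(\varepsilon)\le\varepsilon$ and $D_2^2\le2\varepsilon^2$. By \eqref{Ulow} at $\by=\mathbf 0$, $U(\bpi)\ge Q(1)Q(1/\sqrt2)$. \hfill$\Box$

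\subsection{Proof of Theorem~\ref{general}}
Take $\lambda_k=\sigma_k$ in Lemma~\ref{certificate} and apply Lemma~\ref{rounding}. The output has $\nu(S)>0$, so $\sigma_k>0$ for $k\in S$. For any representation \eqref{factor}, Algorithm~\ref{order} therefore gives
\begin{equation}\label{master}
-\ln p(\bpi)\le\sum_k\Big[\frac12\ent(\sigma_k)+\sigma_k\ln\frac{e\kappa}{\sigma_k}\Big].
\end{equation}
For a trivial representation $\kappa=1/2$. Both terms in the bracket are then maximized at $\sigma_k=1/2$, where they equal $\frac12\ln2$ and $\frac12$. Hence $p(\bpi)\ge(2e)^{-d/2}$.

For the upper bound, suppose that $\bY$ consists of independent blocks. However the blocks are interleaved, $L$ has no nonzero entries linking different blocks. So $\psi$ is a sum over the blocks, $\mathscr C$ is a product, and $p(\bpi)$ is the product of the acceptance probabilities of the blocks in their induced orders. Take $\lfloor d/2\rfloor$ independent copies of Example~I, with one more independent variable if $d$ is odd. \hfill$\Box$

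\subsection{Proof of Theorem~\ref{factors}}
\paragraph{Algorithm~\ref{order}.}
Since $\kappa\le8$ and $\ent(x)\le x\ln(e/x)$, the bracket in \eqref{master} is at most $\frac32\sigma_k\ln(4e/\sigma_k)$. This function of $\sigma_k$ is concave and increasing on $[0,1]$, and $\sum_k\sigma_k\le r$. Hence $-\ln p(\bpi)\le\frac32r\ln(4ed/r)$, and $4e<11$.

\paragraph{Algorithm~\ref{sparseorder}.}
The subspace $\mathscr H$ has codimension at most $r+1\le2r$, so Proposition~\ref{sparse} applies. The eigenvalues of $\tilde H=I_r+\sum_k(\omega_k-1)\bv_k\bv_k^\top$ lie in $[1/2,3/2]$. Put $\lambda_k=\omega_k\sigma_k$. From $\sum_k\omega_k\bv_k\bv_k^\top\preceq\frac32I_r$ we get
\[
\lambda_k\le3/2,\qquad\sum_k\lambda_k\le3r/2.
\]
From $\boldsymbol\omega-\mathbf 1\in\mathscr H$ we get \eqref{balance} and $\sum_k\omega_k=d$.

Write $\omega^S=\prod_{k\in S}\omega_k$, and define $\sigma^S$ and $\lambda^S$ likewise. Replacing each $\bb_k/w_k$ by $\sqrt{\omega_k}\,\bb_k/w_k$ turns $H$ into $H^{1/2}\tilde HH^{1/2}$ and $K$ into $\tilde K$. So $\tilde K$ is the kernel of the law
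\[
\tilde\nu(S)=\nu(S)\,\omega^S/\det\tilde H.
\]
At most $C_0r$ diagonal entries of $\tilde K$ are nonzero, so Lemma~\ref{rounding} with zero costs gives $\tilde\nu(S)\ge2^{-C_0r}$. Consequently $|S|\le r$, and
\[
N:=\nu(S)\,\omega^S\ge2^{-(C_0+1)r}.
\]
We draw two conclusions. First, Hadamard's inequality gives $\nu(S)\le\det K_{SS}\le\sigma^S$, so $\lambda^S=\sigma^S\omega^S\ge N$. Second,
\[
\omega^S\le\Big(\frac dr\Big)^{r}\prod_{k\in S}\frac{r\omega_k}d\le\Big(\frac dr\Big)^r\exp\Big(\sum_k\frac{r\omega_k}d\Big)=\Big(\frac{ed}r\Big)^r,
\]
so $\nu(S)\ge N\,(r/(ed))^r$. Substituting both into \eqref{cert},
\[
p(\bpi)\ge e^{-3r/2}\,8^{-r}N^{3/2}\Big(\frac r{ed}\Big)^{r/2}\ge\Big(\frac{cr}d\Big)^{r/2},\qquad c=e^{-4}\,8^{-C_0-3}.
\]

\paragraph{Upper bound.}
Suppose that $n=\lfloor d/r\rfloor\ge2$. Take $r$ independent copies of Example~II, together with $d-rn$ further independent variables. This covariance has $r$ factors. The acceptance probability factorizes over the blocks, and $d/(2r)\le n\le d/r$. Hence
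\[
p^*(d,r)\le\Big(\frac{1600\ln n}n\Big)^{r/2}\le\Big(\frac{3200\,r}d\ln\frac{ed}r\Big)^{r/2}.
\]
If $d<2r$, the last expression exceeds one and there is nothing to prove. \hfill$\Box$

\subsection{Proof of Proposition~\ref{tail}}
Put $\by=B\bz^*$, $\bs=\by-\gamma\bl^0>\mathbf 0$ and $\theta_k=\sigma_k/s_k$. Here \eqref{stationary} reads $\bz^*=B^\top\bth$, so $\by=\Sigma\bth$. Put $\bth^0=\Sigma^{-1}\by^0$ and $\bs^0=\by^0-\bl^0$. By the optimality conditions for $\by^0$, these two vectors are nonnegative and orthogonal. Therefore
\[
(\by-\gamma\by^0)^\top\Sigma^{-1}(\by-\gamma\by^0)=(\bth-\gamma\bth^0)^\top(\bs-\gamma\bs^0)\le\bth^\top\bs=\sum_k\sigma_k\le d.
\]
It follows that $\bs=\gamma\bs^0+O(1)$ and $\bth=\gamma\bth^0+O(1)$. Thus $s_k\to\infty$ for $k\notin\mathscr A$, while $s_k\le1/\theta_k\to0$ for $k\in\mathscr A$. Since $\nu(T)$ is proportional to $\det\Sigma_{TT}\prod_{k\in T}\pi/(2s_k^2)$, we get $\nu(\mathscr A)\to1$.

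The costs in Algorithm~\ref{order} satisfy $\xi_k\ge-\ln2$ and $\sigma_k\xi_k\le1$. By Lemma~\ref{rounding}, the output has $\nu(S)$ bounded below by a positive constant depending only on $d$. Hence $S=\mathscr A$ for all large $\gamma$.

The last assertion is now the vanishing relative error case of the strong efficiency theorem of \citet[Theorem~4.1 in the arXiv version]{botev}. That theorem gives $\Var_{\bmu^*}(\hat\ell)/\ell^2\to0$ in each fixed order that lists $\mathscr A$ first, provided the constraints in $\mathscr A$ have positive multipliers and the others hold strictly at $\by^0$. There are only finitely many such orders. \hfill$\Box$

\end{document}
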